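# Sharp Generalization Exponents for Signed-Weight SGD from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The M-step of the graph learning model EMGNN runs one pass of stochastic gradient descent (SGD) on a loss with signed importance weights. For $T$ steps of size at most $c/t$, Lee, Ji, Xia and Tay bound its expected generalization gap by $O(T^{-1+\kappa_0/(1+\kappa_0)})$, where $\kappa_0$ measures the worst-case curvature of the negatively weighted terms. We replace $\kappa_0$ by two numbers $\kappa_\pm$ that measure the failure of transversality in the gradient flow of the objective. For infinitely differentiable losses and confined iterates, the gap from almost every initial point is $O(T^{-1+\vartheta+\varepsilon})$, where
$$1/\vartheta=1/\kappa_++\max\{2,1/\kappa_-\}.$$
Convexity is not needed. The bound also holds on average over the initial point, and in that form the exponent is optimal for every pair $\kappa_\pm>0$. Convex losses satisfy $\vartheta\le\min\{\kappa_0/2,\kappa_0/(1+2\kappa_0)\}$. Transversal flows satisfy $\vartheta=0$ for every $c$, even when their critical points are not isolated.

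## 1 Introduction

A graph neural network can be trained on a distribution of graphs when the observed graph is unreliable. EMGNN (Lee et al., 2024) does this by expectation-maximization. Each M-step samples graph parameters, descends the loss on graphs favored by the posterior, and ascends it on the others. The resulting objective need not be convex, even if every loss is.

The main theorem of Lee et al. (2024, Theorem 2) compares the sampled and exact objectives at the output of this procedure. Following Hardt et al. (2016), its proof lets every ascent step separate two nearby runs at the largest possible rate. The rate of decay it gives therefore tends to zero as the step-size constant grows.

Two runs can separate for a long time only near unstable critical points. The gap thus depends on how much probability the earlier part of training can place there. We estimate this probability by tracing the effect of each sample back to the initial point. Our contributions are:

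- We associate with the objective an interval $[-\nu_-,\nu_+]$, defined by its gradient flow, and bound the generalization gap in terms of its endpoints.
- We show that the new exponent is strictly better than that of Lee et al. (2024) whenever $\kappa_0>0$, and that it gives the rate $T^{-1+\varepsilon}$ for transversal flows.
- For every pair of positive endpoints, we construct a planar problem, independent of $T$, that attains the exponent up to $\varepsilon$.

The improvement requires hypotheses that the earlier theorem does not make; Remark 1 lists them. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 The M-Step of EMGNN

Let $\Lambda$ be a space of graph parameters, and let $L(\lambda,\theta)$ be the loss of the model $\theta\in\mathbb R^d$ on the graph indexed by $\lambda$. Fix a posterior density $p$, a prior density $p_0$, and a proposal density $q$ that is positive wherever $p$ or $p_0$ is. Put
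$$w=\frac{p-p_0}{q},\qquad f(\lambda,\theta)=w(\lambda)L(\lambda,\theta),\qquad J(\theta)=\mathbb E_{\lambda\sim q}f(\lambda,\theta).$$
The algorithm draws independent samples $\lambda_t\sim q$ and sets
$$\theta_t=\theta_{t-1}-a_t\nabla f(\lambda_t,\theta_{t-1}).$$
With $g=f-J$, its expected generalization gap is
$$\Delta_T(\theta_0)=\mathbb E\Big[\frac1T\sum_{t=1}^T g(\lambda_t,\theta_T)\Big].$$

Write $b_1=\mathbb P_q(w\ge0)$, $b_2=\mathbb E_q|w|$, $\gamma=\sup1/q$ and $W=\sup|w|$. The earlier analysis uses $W\le\gamma$, which holds on a discrete $\Lambda$. Assume that the losses are convex, $\alpha$-Lipschitz and $\beta$-smooth, that $f\in[0,1]$, and that the step-sizes are non-increasing with $a_t\le\min\{2/(\beta\gamma),c/t\}$. Then Lee et al. (2024, Theorem 2) state that
$$|\Delta_T|\le C\Big(\frac{b_2^2\alpha^2}{T}\Big)^{1/(1+\kappa_0)},\qquad \kappa_0=c\beta\gamma(1-b_1).\tag{1}$$

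### 2.2 Gradient Flows

Let $\varphi_\tau$ be the flow of $x'=-\nabla J(x)$, and put $\varphi=\varphi_1$. A *trajectory* is a solution that is bounded on all of $\mathbb R$. Constant solutions are included. Every trajectory approaches the set of critical points as $\tau\to\pm\infty$.

Along a trajectory we write $H(\tau)=\nabla^2J(x(\tau))$. Infinitesimal perturbations of the trajectory solve $u'=-Hu$.

## 3 The Problem Formulation

### 3.1 The Assumptions

Let $\Theta\subset\mathbb R^d$ be a bounded Borel set of initial points. We assume the following.

**(A1)** $W<\infty$, $L$ is measurable, and $L(\cdot,0)$ is $q$-integrable. Each $L(\lambda,\cdot)$ is $C^2$, $\alpha$-Lipschitz and $\beta$-smooth.

**(A2)** $0\le a_t\le c/t$ and $a_t\beta W<1$ for all $t$.

**(A3)** There is a compact set $K$ such that $\sup_{\theta_0\in\Theta}\mathbb P(\theta_t\notin K)=O(t^{-A})$ for every $A>0$.

The sharpest bound uses one more assumption.

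**(A4)** Each $L(\lambda,\cdot)$ is $C^\infty$. Its derivatives of each positive order are bounded on compact sets, uniformly in $\lambda$.

Assumption (A3) takes the place of the normalization $f\in[0,1]$. It can be checked from $J$ and the step-sizes.

**Proposition 1.** *Assume (A1) and (A2). If $\liminf_t ta_t>0$ and $\liminf_{|\theta|\to\infty}\langle\nabla J(\theta),\theta\rangle/|\theta|>0$, then (A3) holds for every bounded $\Theta$.*

### 3.2 The Singular Interval

**Definition 1.** A real number $\nu$ is *singular* if, along some trajectory, the equation
$$\psi'=(H(\tau)+\nu I)\psi\tag{2}$$
has a nonzero solution that is bounded on $\mathbb R$. Otherwise $\nu$ is *regular*. Set
$$\nu_\pm=\inf\{\nu\ge0:\ \pm\nu\text{ is regular}\},\qquad\kappa_\pm=c\nu_\pm.$$

A single critical point contributes only finitely many singular values, however large its curvature. An interval of singular values around zero appears, for example, when a trajectory contracts a direction in the remote past and expands it in the remote future.

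**Proposition 2.** *Assume (A1).*

1. *If $\rho_\pm\ge0$ and all Hessian eigenvalues at critical points of $J$ lie in $[-\rho_+,\rho_-]$, then $\nu_\pm\le\rho_\pm$.*
2. *We have $\nu_\pm\le\beta b_2$. For convex losses, $\nu_\pm\le\beta b_2/2\le\beta W(1-b_1)$.*
3. *Suppose there is $\rho>0$ with the following property. Along each trajectory, every solution of $u'=-Hu$ is the sum of a solution that grows at most subexponentially as $\tau\to+\infty$ and a solution that is $O(e^{\rho\tau})$ as $\tau\to-\infty$. Then $\nu_+=0$.*
4. *If $J$ is a sum of functions of single coordinates, then $\nu_+=0$.*

The hypothesis in part 3 is a form of transversality. It includes the Morse–Smale condition, the classical generic condition for gradient flows (Smale, 1961). It also includes the Morse–Bott version, in which the critical set consists of finitely many compact nondegenerate manifolds, and the unstable manifold of each critical point is transversal to the stable manifold of each critical manifold. Part 4 permits arbitrarily degenerate critical points.

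## 4 The Proposed Bound and Its Derivation

### 4.1 The Influence of One Sample

Let $\theta_u^{(t)}$ denote the iterates obtained when $\lambda_t$ is replaced by an independent copy, and put
$$S_{t,T}(\theta_0)=\mathbb E\max_{t\le u\le T}|\theta_u-\theta_u^{(t)}|.$$

**Proposition 3.** *Assume (A1)–(A3). For each regular $\nu$ and each $\varepsilon>0$, there is $C$ such that for all $1\le t\le T$,*
$$\int_\Theta S_{t,T}\,d\theta_0\le\frac{CT^\varepsilon}{t}\times\begin{cases}(T/t)^{c\nu}&\text{if }\nu\ge0,\\ t^{c|\nu|}&\text{if }\nu<0\text{ and (A4) holds.}\end{cases}$$

**Discussion:** Regularity of $\nu$ lets us approximate the run with a replaced sample by a run with the original samples and a slightly different initial point. We then show that few initial points are sensitive to such a change. The first estimate controls late samples, and the second controls early ones.

### 4.2 The Generalization Bound

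We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 1.** *Assume (A1)–(A3), and let $\vartheta=\kappa_+/(1+2\kappa_+)$. For every $\varepsilon>0$,*
$$\int_\Theta\ \sup_{T\ge1}\,T^{1-\vartheta-\varepsilon}\,|\Delta_T(\theta_0)|\,d\theta_0<\infty.\tag{3}$$
*If (A4) also holds, then (3) is true with*
$$\vartheta=\Big(\frac1{\kappa_+}+\max\Big\{2,\frac1{\kappa_-}\Big\}\Big)^{-1}.\tag{4}$$

In particular, for almost every $\theta_0\in\Theta$ there is a constant $C$, independent of $T$, such that $|\Delta_T|\le CT^{-1+\vartheta+\varepsilon}$. The same rate holds when $\theta_0$ is drawn from a bounded density on $\Theta$.

**Example 1.** For convex losses with $W\le\gamma$, Proposition 2 gives $\kappa_\pm\le\kappa_0$. The exponents compare as follows, where a smaller value is better.

| Setting | Exponent of $T$ in the bound on $T\lvert\Delta_T\rvert$ |
|---|---|
| The bound (1) | $\kappa_0/(1+\kappa_0)$ |
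| Theorem 1, convex $C^2$ losses | at most $\kappa_0/(1+2\kappa_0)+\varepsilon$ |
| Theorem 1, convex losses with (A4) | at most $\min\{\kappa_0/2,\ \kappa_0/(1+2\kappa_0)\}+\varepsilon$ |
| Theorem 1, transversal or separable $J$, any $c$ | $\varepsilon$ |

Without convexity, the two middle rows hold with $c\beta b_2$ in place of $\kappa_0$. The last row does not use convexity.

**Remark 1.** Theorem 1 drops convexity, the range condition on $f$, and monotonicity of the step-sizes. In return, it assumes $C^2$ losses, (A3), and $a_t\beta W<1$, which makes each update invertible. It excludes a null set of initial points. That set and the constant depend on the whole problem, including $d$ and the fixed posterior $p$. The improvement over (1) is therefore in the rate in $T$.

### 4.3 The Optimality of the Exponent

**Theorem 2.** *Let $\kappa_+,\kappa_-,\varepsilon>0$, and define $\vartheta$ by (4). There is a problem satisfying (A1)–(A4), with $d=2$, $|\Lambda|=2$, $c=1$ and these values of $\kappa_\pm$, such that for all large $T$,*
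$$\int_\Theta|\Delta_T(\theta_0)|\,d\theta_0\ge T^{-1+\vartheta-\varepsilon}.$$
*Its objective has finitely many critical points, all of them nondegenerate.*

**Remark 2.** Thus no smaller function of $(\kappa_+,\kappa_-)$ can replace (4) in (3). Nondegeneracy of the critical points alone does not give the averaged rate $T^{-1+\varepsilon}$ either. The losses in this example are not convex, and we do not claim optimality within the convex subclass.

## 5 Conclusion

We have bounded the generalization gap of the M-step through the singular interval of the gradient flow. Its right endpoint limits the amplification of a sample during later training. Its left endpoint limits the concentration of probability during earlier training. Together with a square-root bound for the first samples, these give an exponent that improves (1) for almost every initialization and is optimal on average over the initialization.

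## Appendix A. Related Work

The replacement of one sample is the stability method of Bousquet and Elisseeff (2002). Hardt et al. (2016) applied it to nonconvex SGD and obtained an exponent of the form $\kappa/(1+\kappa)$. Kuzborskij and Lampert (2018) made $\kappa$ depend on the data, and Lee et al. (2024) adapted it to signed weights. In each case $\kappa$ is a bound on curvature, whereas $\kappa_+$ can vanish in the presence of strongly curved saddles.

Zhang et al. (2021) state bounds of order $T^a/n^{1+a}$, up to a logarithm, for $T>n$ steps of size $a/(\beta t)$ on $n$ samples. Extrapolation to $T=n$ would suggest the rate $1/T$ for all smooth Lipschitz losses. Theorem 2 rules out that rate for one pass under (A2). Nikolakakis et al. (2023) ask for lower bounds on the gap for Lipschitz smooth nonconvex losses, and Theorem 2 provides one for a single pass.

Gonen and Shalev-Shwartz (2017) prove fast rates for strict saddle problems without spurious local minima. For algorithms that approach local minima, Yi et al. (2022) obtain $\widetilde O(n^{-1/2})$, and $\widetilde O(n^{-1})$ without spurious minima, plus an optimization term. Both works require nondegenerate minima. Theorem 1 allows spurious and degenerate minima.

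Our tools come from dynamical systems. The link between transversality and bounded adjoint solutions is classical (Mañé, 1977; Palmer, 1984), and the shift by $\nu$ follows Sacker and Sell (1978). Lemmas 2 and 3 adapt weighted shadowing (Pilyugin, 1999); Orvieto and Lucchi (2019) used shadowing in optimization. Lemma 1 is a version of the ODE method (Benaïm, 1999). Lemma 5 plays the role of the volume lemma of Bowen and Ruelle (1975), and the $C^\infty$ case of Lemma 6 uses the iteration of Yomdin (1987). Lee et al. (2017) use invertible updates to discard null sets of initial points.

## Appendix B. Theoretical Discussions

Put $G=\alpha W$. Then $f(\lambda,\cdot)$ and $J$ are $G$-Lipschitz, and $J$ is $C^2$ by dominated convergence. Constants $C$ may depend on the problem and on fixed auxiliary parameters. They do not depend on time indices, samples or initial points.

### B.1 The Proofs of Propositions 1 and 2

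*Proof of Proposition 1.* Choose $\rho,R>0$ such that $\Theta\subset\{|\theta|<R\}$, $cG^2\le2\rho R$, and $\langle\nabla J(\theta),\theta\rangle\ge2\rho|\theta|$ for $|\theta|\ge R$. We have $|\theta+v|\le|\theta|+\langle\theta,v\rangle/|\theta|+|v|^2/(2|\theta|)$. Hence, whenever $|\theta_{i-1}|\ge R$,
$$|\theta_i|\le|\theta_{i-1}|-\rho a_i+a_i\xi_i,$$
where the $\xi_i$ are martingale differences bounded by $2G$.

Suppose $|\theta_t|>R+cG+1$, and let $u\le t$ be the last index with $|\theta_{u-1}|<R$. Then $u<t$, and $\sum_{u<i\le t}a_i\xi_i\ge1+\rho A$, where $A=\sum_{u<i\le t}a_i$. For fixed $u$, Azuma's inequality bounds the probability of this inequality by $\exp(-u(1+\rho A)^2/(8G^2c^2))$. For large $t$, this is at most $e^{-\sqrt t/C}$ if $u\ge\sqrt t$, and at most $e^{-(\log t)^2/C}$ otherwise. Summing over $u$ proves (A3). ∎

*Proof of Proposition 2.* (1) If $\nu>\rho_+$, then $H+\nu I$ is uniformly positive definite for large $\tau$. Every nonzero solution of (2) is then unbounded as $\tau\to+\infty$. If $\nu<-\rho_-$, apply the same argument in reversed time.

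(2) We have $\nabla^2J=\mathbb E[w\nabla^2L]$, whose norm is at most $\beta b_2$. Since $\mathbb Ew=0$, the positive and negative parts of $w$ both have mean $b_2/2$, and that of the negative part is at most $W(1-b_1)$. For convex losses, the eigenvalues of $\nabla^2J$ therefore lie in $[-\beta b_2/2,\beta b_2/2]$. Apply part 1.

(3) Let $0<\nu<\rho$, and let $\psi$ be a bounded solution of (2). If $u'=-Hu$, then $e^{-\nu\tau}\langle\psi,u\rangle$ is constant. For the two kinds of solutions in the hypothesis, it tends to zero at $+\infty$ and at $-\infty$, respectively. Hence $\psi=0$.

(4) Write $J(x)=\sum_iJ_i(x_i)$. Equation (2) decouples, so suppose that $\psi_i$ is bounded and nonzero for some $\nu>0$. If $x_i(\tau)$ were nonconstant, it would converge to a point with $J_i''\ge0$, and $\psi_i$ would be unbounded. Thus $\nu=-J_i''(x_i)$ at a nondegenerate critical point of $J_i$. Such points are isolated, so only countably many $\nu>0$ are singular. ∎

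### B.2 Approximation by the Flow

A *block map* is a composition of consecutive updates whose step-sizes sum to at most $2$. By (A2), $\sup_ta_t\beta W<1$. Block maps are therefore diffeomorphisms of $\mathbb R^d$, and they and their inverses have a common Lipschitz constant $\ell\ge2$. They move points by at most $2G$.

Under (A4), the derivatives of block maps of each order are uniformly bounded on compact sets. This follows by induction on the order from the chain rule and Gronwall's inequality. The inverse function theorem gives the same conclusion for their inverses.

Fix a closed ball $B$ containing the $1$-neighborhood of $K$. A block map $F$ is *$\delta$-good* if $|F-\varphi|\le\delta$ and $\|DF-D\varphi\|\le\delta$ on $B$.

**Lemma 1.** *Fix $\delta>0$. Let $t\ge c$, and suppose $u$ is the first index with $a_{t+1}+\dots+a_u\ge1$. The composition of updates $t+1,\dots,u$ is $\delta$-good with probability at least $1-Ce^{-t/C}$.*

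*Proof.* Start from a point of $B$. The pair $Z_i=(\theta_i,Y_i)$, formed by the iterate and its derivative in the starting point, satisfies
$$Z_i=Z_{i-1}+a_iv(\lambda_i,Z_{i-1}),\qquad v(\lambda,\theta,Y)=-\big(\nabla f(\lambda,\theta),\nabla^2f(\lambda,\theta)Y\big).$$
It stays in a fixed compact set $Q$, on which $|v|\le V$ for some $V$. Put $\tilde v=v-\mathbb E_\lambda v$. Let $m_h(\lambda)$ be the modulus of continuity of $\tilde v(\lambda,\cdot)$ on $Q$ at distance $(2V+1)h$. Given $\delta'\in(0,1)$, dominated convergence provides $h\in(0,\delta']$ with $\mathbb Em_h\le\delta'$.

For large $t$, divide the block into at most $2/h+1$ runs, each of total step-size at most $2h$. Fix a finite $h$-net of $Q$. Since $\sum a_i^2\le2c/t$, Hoeffding's inequality shows that, outside an event of probability $Ce^{-t/C}$,
$$\sum_ia_im_h(\lambda_i)\le3\delta',\qquad\Big|\sum_{i\in\text{run}}a_i\tilde v(\lambda_i,Z)\Big|\le h\delta'$$
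for every run and every net point $Z$.

On each run, replace $Z_{i-1}$ by the net point nearest to the state at the start of the run. It follows that every partial sum of $a_i\tilde v(\lambda_i,Z_{i-1})$ has norm at most $(6+4V)\delta'$, simultaneously for all starting points. Apply Gronwall's inequality first to $\theta_i$ and then to $Y_i$, using uniform continuity of $\nabla^2J$ on compact sets in the second step. This gives $\delta$-goodness when $\delta'$ is small and $t$ is large. Enlarging $C$ covers the remaining $t$. ∎

### B.3 Shadowing

Fix a regular $\nu$. An *$r_0$-chain* consists of points $x_0,\dots,x_N\in K$ and matrices $A_0,\dots,A_{N-1}$ with
$$|x_{k+1}-\varphi(x_k)|\le r_0,\qquad\|A_k-D\varphi(x_k)\|\le r_0.$$
It defines an operator $\mathcal D:(\mathbb R^d)^{N+1}\to(\mathbb R^d)^N$ by $(\mathcal Du)_k=u_{k+1}-e^{-\nu}A_ku_k$.

**Lemma 2.** *There are $r_0\in(0,1]$ and $M\ge1$ such that $\|\psi\|_2\le M\|\mathcal D^\top\psi\|_2$ for every $r_0$-chain, of any length. Hence $\mathcal D$ has a right inverse of Euclidean norm at most $M$.*

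*Proof.* With $\psi_{-1}=\psi_N=0$, we have $(\mathcal D^\top\psi)_k=\psi_{k-1}-e^{-\nu}A_k^\top\psi_k$ for $0\le k\le N$. We first claim that $\|\psi\|_\infty\le M_1\|\mathcal D^\top\psi\|_\infty$ for suitable $r_0$ and $M_1$.

Otherwise there are $1/n$-chains and vectors $\psi^n$ with $\|\psi^n\|_\infty=1$ and $\|\mathcal D^\top\psi^n\|_\infty\to0$. Shift indices so that $|\psi_0^n|=1$, and pass to a diagonal subsequence. On an interval of integers containing $0$, we obtain a $\varphi$-orbit $(x_k)$ in $K$ and a bounded sequence with
$$\psi_{k-1}=e^{-\nu}D\varphi(x_k)^\top\psi_k,\qquad|\psi_0|=1.$$
At a finite endpoint, the boundary equation would force a zero term. Since $D\varphi$ is invertible, all terms would then vanish. So the interval is $\mathbb Z$, and $\varphi_\tau(x_0)$ is a trajectory. The function
$$\psi(\tau)=e^{\nu\tau}D\varphi_\tau(x_0)^{-\top}\psi_{-1}$$
solves (2) and satisfies $\psi(k)=\psi_{k-1}$. It is nonzero and bounded, contradicting regularity. This proves the claim.

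Now fix $j$ and put $\rho_k=e^{-\mu|k-j|}$, where $M_1(e^\mu-1)=1/2$. We have
$$(\mathcal D^\top(\rho\psi))_k=\rho_k(\mathcal D^\top\psi)_k+(\rho_{k-1}-\rho_k)\psi_{k-1}.$$
Apply the claim to $\rho\psi$ and absorb the last term. This gives $|\psi_j|\le2M_1\max_k\rho_k|(\mathcal D^\top\psi)_k|$. Square, bound the maximum by a sum, and sum over $j$. ∎

Given $\eta\in(0,1)$, choose three constants in the following order.

1. Take $0<\omega\le r_0/2$ with $2Me^{|\nu|}\omega\le1-e^{-\eta/d}$.
2. Take $0<r\le r_0/2$ such that $\|D\varphi(z)-D\varphi(x)\|\le\omega/2$ for $x\in K$ and $|z-x|\le r$. Under (A4), also take $r$ as small as the proof of Lemma 6 requires.
3. Take $0<\delta\le\omega/2$ as small as the proof of Lemma 4 requires.

In Lemmas 3–6, $F_0,\dots,F_{N-1}$ are $\delta$-good block maps and $\Phi_k=F_{k-1}\circ\dots\circ F_0$. Thus
$$\|DF_k(z)-D\varphi(x)\|\le\omega\qquad(x\in K,\ |z-x|\le r).\tag{5}$$

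**Lemma 3.** *Let $y_0,\dots,y_N\in K$ satisfy $y_{k+1}=F_k(y_k)+b\mathbf 1_{k=j}$ for some $0\le j<N$. Put $\pi_k=e^{\nu(k-j-1)}$. If $2M|b|\max_k\pi_k\le r$, then there is $z$ with $|\Phi_kz-y_k|\le2M|b|\pi_k$ for all $0\le k\le N$.*

*Proof.* Since $\pi_{j+1}=1$, we have $\delta+|b|\le r_0$. So the points $y_k$ and the matrices $A_k=D\varphi(y_k)$ form an $r_0$-chain. By (5), the function $h_k(v)=F_k(y_k+v)-F_k(y_k)-A_kv$ satisfies $|h_k(v)|\le\omega|v|$ for $|v|\le r$.

The sequence $y_k+\pi_ku_k$ is an orbit of $(F_k)$ exactly when
$$(\mathcal Du)_k=-b\mathbf 1_{k=j}+\pi_{k+1}^{-1}h_k(\pi_ku_k).$$
For $\|u\|_2\le2M|b|$, the right side has norm at most $|b|+e^{-\nu}\omega\|u\|_2\le2|b|$. Composing it with the right inverse from Lemma 2 gives a continuous self-map of this ball. Brouwer's theorem provides a fixed point, which solves the equation. ∎

### B.4 The Volume of Sensitive Initial Points

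Let $X_N=\{x:\Phi_kx\in K\text{ for }0\le k\le N\}$.

**Lemma 4.** *The set $X_N$ splits into at most $Ce^{\eta N}$ classes such that any $x,x'$ in one class satisfy $|\Phi_kx-\Phi_kx'|<r$ for all $k\le N$.*

*Proof.* By the Cauchy–Schwarz inequality, $|\varphi(x)-x|^2\le J(x)-J(\varphi(x))$. An orbit $x_k=\Phi_kx$ in $K$ therefore satisfies $\sum_k|\varphi(x_k)-x_k|^2\le C+G\delta N$. Its length $\sum_k|x_{k+1}-x_k|$ is at most
$$l=C\sqrt N+(\delta+\sqrt{G\delta})N.$$

Take an $r/8$-net of $K$ with $Q$ points. Label $x_0$ by its nearest net point. Keep the current label while the orbit is at distance less than $r/2$ from it, and otherwise switch to the nearest net point. Two orbits with the same label sequence stay less than $r$ apart.

Each switch requires travel of at least $3r/8$, so there are at most $3l/r$ switches. With $\zeta=\eta/(3Q)$, the number of label sequences is at most
$$Q\sum_{i\le3l/r}\binom NiQ^i\le Q\zeta^{-3l/r}(1+Q\zeta)^N.$$
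This is at most $Ce^{\eta N}$ once $3(\delta+\sqrt{G\delta})\log(1/\zeta)/r\le\eta/3$. ∎

**Lemma 5.** *Suppose $\nu\ge0$. Let $x\in X_N$ and $1\le n\le N$, and let $\|A_k-D\varphi(\Phi_kx)\|\le\omega$ for $k<n$. The open set $E=\{z:|\Phi_kz-\Phi_kx|<r\text{ for }0\le k\le n\}$ satisfies*
$$\operatorname{vol}E\le\frac{C(n+1)^{d/2}e^{(\nu+\eta)n}}{\|A_{n-1}\cdots A_0\|}.$$

*Proof.* The points $\Phi_kx$ and the matrices $A_k$ form an $r_0$-chain. The kernel of its operator $\mathcal D$ is the range of
$$Vz=(e^{-\nu k}A_{k-1}\cdots A_0z)_{k=0}^n.$$
Let $P=(V^\top V)^{-1/2}V^\top$. Its rows are orthonormal and are orthogonal to the rows of $\mathcal D$. By Lemma 2, the square matrix $[P;\mathcal D]$, obtained by stacking the two, has an inverse of norm at most $M$.

Let $A_k'$ be any other matrices satisfying the hypothesis, with associated $\mathcal D'$ and $V'$. The change of variables $u\mapsto(u_0,\mathcal D'u)$ has determinant one, which gives $\det[P;\mathcal D']=\det(PV')$. Since $\|\mathcal D'-\mathcal D\|\le2\omega$,
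$$|\det(PV')|\ge(1-2M\omega)^{d(n+1)}|\det(PV)|\ge e^{-\eta(n+1)}\det(V^\top V)^{1/2}.$$
Also $V^\top V\succeq I$, so $\det(V^\top V)^{1/2}\ge\|V\|$. Therefore
$$|\det(PV')|\ge e^{-\eta(n+1)-\nu n}\|A_{n-1}\cdots A_0\|,\tag{6}$$
and $PV'$ is always invertible.

Define $\Psi(z)=P\big(e^{-\nu k}(\Phi_kz-\Phi_kx)\big)_{k=0}^n$. For $z,z'\in E$, let $A_k'$ be the average of $DF_k$ over the segment from $\Phi_kz'$ to $\Phi_kz$. These matrices satisfy the hypothesis by (5), and $\Psi(z)-\Psi(z')=PV'(z-z')$. Hence $\Psi$ is injective on $E$.

Taking $A_k'=DF_k(\Phi_kz)$ shows that (6) bounds the Jacobian of $\Psi$ from below. The image $\Psi(E)$ lies in a ball of radius $\sqrt{n+1}$, so a change of variables completes the proof. ∎

For $\varrho>0$, define the truncated oscillation
$$O_N(x,\varrho)=\sup_{|z-x|\le\varrho}\ \max_{0\le k\le N}\ \min\{r,|\Phi_kz-\Phi_kx|\}.$$

**Lemma 6.** *The bound*
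$$\int_{X_N}O_N(x,\varrho)\,dx\le C\varrho\,e^{(\bar\nu+4\eta)N}$$
*holds with $\bar\nu=\nu$ if $\nu\ge0$, and with $\bar\nu=0$ under (A4). The constant is independent of $\varrho$.*

*Proof.* We have $O_N\le\min\{r,\varrho\ell^N\}$, and levels $s\le\varrho$ contribute at most $\varrho\operatorname{vol}K$ to the integral. It therefore suffices to prove, and then integrate, the estimate
$$\operatorname{vol}\{x\in X_N:O_N(x,\varrho)>s\}\le Ce^{(\bar\nu+3\eta)N}\varrho/s\qquad(\varrho<s<r).\tag{7}$$

*The case $\nu\ge0$.* For $x$ in this set, choose $z$ witnessing $O_N(x,\varrho)>s$. Let $n\ge1$ be the first time with $|\Phi_nz-\Phi_nx|>s$. For $k<n$, let $A_k$ be the average of $DF_k$ over the segment between the two orbits. These matrices satisfy the hypothesis of Lemma 5, and $\|A_{n-1}\cdots A_0\|>s/\varrho$.

The class of $x$ lies in the set $E$ of that lemma, so its volume is at most $C(N+1)^{d/2}e^{(\nu+\eta)N}\varrho/s$. Lemma 4 now gives (7).

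*The case of (A4).* We use the following form of Yomdin's reparametrization theorem (Yomdin, 1987, Theorem 2.1; see also Gromov, 1987, §3). Fix $m\ge1$. Call the image of a $C^m$ map $[0,1]^{d-1}\to\mathbb R^d$ a *patch* if the derivatives of the map of orders $1,\dots,m$ are bounded by $1$.

> Let $Y$ be a patch that meets the closed unit ball. Let $F$ be a $C^m$ map whose derivatives of orders $1,\dots,m$ are bounded by $R\ge2$ on the ball of radius $1+\sqrt d$. Then the intersection of $F(Y)$ with the closed unit ball is covered by at most $C_{m,d}R^{3d/m}$ patches.

Choose $m$, and then $n_0$, such that $C_{m,d}\ell^{3dn_0/m}\le e^{\eta n_0}$. Fix $\bar x\in X_N$, a time $n\le N$ and a hyperplane $\Pi$. Consider
$$Z=\{z:\ \Phi_nz\in\Pi,\ \ |\Phi_kz-\Phi_k\bar x|\le2r\text{ for }0\le k\le n\}.$$

At time $k$, use coordinates centered at $\Phi_k\bar x$ and divided by $2r$. In these coordinates, a composition of at most $n_0$ consecutive inverse block maps has first derivative at most $\ell^{n_0}$. On the ball of radius $1+\sqrt d$, its derivative of order $i\in[2,m]$ is at most $C(2r)^{i-1}$, where $C$ does not depend on $r$. We take $r$ so small that this is also at most $\ell^{n_0}$.

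Cover the part of $\Pi$ in the unit ball at time $n$ by boundedly many patches. Apply the quoted theorem backwards in groups of at most $n_0$ maps, each time discarding the patches that miss the unit ball. This covers $Z$ by $Ce^{\eta N}$ images of $[0,1]^{d-1}$ under $1$-Lipschitz maps. The $\varrho$-neighborhood of $Z$ therefore has volume at most $C\varrho e^{\eta N}$.

Now let $x\in X_N$ satisfy $O_N(x,\varrho)>s$. Move along the segment from $x$ towards a witnessing point, and stop at the first $z$ with $\max_k|\Phi_kz-\Phi_kx|=s$. For some $n$, a coordinate of $\Phi_n$ has changed by at least $s/\sqrt d$. Hence it takes a value in $(s/\sqrt d)\mathbb Z$ somewhere on $[x,z]$.

It follows that $x$ is within $\varrho$ of a set $Z$ as above. Here $\bar x$ is a fixed representative of the class of $x$, and $\Pi$ is one of the at most $C/s$ grid hyperplanes that meet $B$. Summing over classes, times and hyperplanes gives (7). ∎

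### B.5 The Proof of Proposition 3

We may assume that $T$ is large. Put $t_0=\lceil T^\eta\rceil$. Every iterate up to time $T$ lies within
$$R_T=Gc(1+\log T)$$
of $\theta_0$. Thus $S_{t,T}\le2R_T$, which proves the claim for $t\le t_0$ when $\eta<\varepsilon$.

Let $t>t_0$. Define $t_{k+1}$ as the first index with $\sum_{t_k<i\le t_{k+1}}a_i\ge1$. Let $N\le c\log T$ be the number of blocks completed by time $T$, and let $F_k$ be their maps for the original samples.

Let $\mathcal E$ be the event that all $F_k$ are $\delta$-good and that both runs lie in $K$ throughout $[t_0,T]$. Lemma 1 and (A3) give $\mathbb P(\mathcal E^c)=O(T^{-2})$, uniformly in $t$ and $\theta_0$. The contribution of $\mathcal E^c$ is therefore $O(T^{-2}\log T)$.

If $t>t_N$, the two runs differ by at most $Ca_t$ up to time $T$, and the claim follows. Otherwise choose $j<N$ with $t_j<t\le t_{j+1}$. The points $y_k=\theta^{(t)}_{t_k}$ satisfy the recursion of Lemma 3 with $|b|\le2G\ell a_t$ and $y_0=\theta_{t_0}$. We claim that on $\mathcal E$,
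$$\max_{t\le u\le T}|\theta_u-\theta_u^{(t)}|\le Ca_t\max_{0\le k\le N}e^{\nu(k-j)}+C\,O_N\big(\theta_{t_0},Ca_te^{-\nu j}\big).\tag{8}$$
Indeed, if the smallness condition of Lemma 3 fails, or if the oscillation equals $r$, then (8) follows from the bound $\operatorname{diam}K$ on its left side. In the remaining case, compare both runs at the times $t_k$ with the orbit from Lemma 3. Within a block, differences grow by a factor of at most $\ell$.

For fixed samples, $\theta_0\mapsto\theta_{t_0}$ is a diffeomorphism with Jacobian at least
$$\prod_{i\le t_0}(1-a_i\beta W)^d\ge C^{-1}t_0^{-C_0},$$
where $C_0$ does not depend on $\eta$. On $\mathcal E$ we have $\theta_{t_0}\in X_N$. By Fubini's theorem, a change of variables and Lemma 6, the expectation on $\mathcal E$ of the right side of (8) has integral over $\Theta$ at most
$$Ca_t\max_{0\le k\le N}e^{\nu(k-j)}+Ca_tT^{(C_0+4c)\eta}e^{\bar\nu N-\nu j}.$$
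If $\nu\ge0$, use $\bar\nu=\nu$ and $N-j\le1+c\log(T/t)$. If $\nu<0$ and (A4) holds, use $\bar\nu=0$ and $j\le c\log t$. Taking $\eta$ small proves both estimates. ∎

### B.6 The Proof of Theorem 1

It is enough to prove that, for every $\varepsilon>0$ and all $T\ge2$,
$$\int_\Theta\max_{u\le T}u|\Delta_u|\,d\theta_0\le CT^{\vartheta+\varepsilon/2}.\tag{9}$$
Multiplying by $T^{-\vartheta-\varepsilon}$ and summing over powers of two then gives (3).

The iterate $\theta_u^{(t)}$ is independent of $\lambda_t$, so $\mathbb Eg(\lambda_t,\theta_u^{(t)})=0$. Since $g(\lambda,\cdot)$ is $2G$-Lipschitz,
$$|\mathbb Eg(\lambda_t,\theta_u)|\le2GS_{t,T}\qquad(t\le u\le T).\tag{10}$$

We also need a joint bound for the first $m\le u$ samples. On the ball of radius $R_T$ about $\theta_0$, the variables $g(\lambda_t,\theta)-g(\lambda_t,\theta_0)$ are independent, centered, and bounded by $2GR_T$. This ball has an $R_T/m$-net with at most $(3m)^d$ points. Hoeffding's lemma and the bound for a finite sub-Gaussian maximum give
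$$\Big|\mathbb E\sum_{t\le m}g(\lambda_t,\theta_u)\Big|\le2GR_T\Big(1+\sqrt{2m\log(2(3m)^d)}\Big)\le C\sqrt m\,(\log T)^{3/2}.\tag{11}$$

Choose a regular $\nu\ge0$, and put $a=c\nu$ and $m=\lceil T^{2a/(1+2a)}\rceil$. Apply (11) to the first $\min\{m,u\}$ samples. Apply (10) and Proposition 3 to the others. The left side of (9) is then at most
$$CT^{\varepsilon/4}\big(\sqrt m+(T/m)^a\big)\le CT^{a/(1+2a)+\varepsilon/4}.$$
Since $a$ can be taken arbitrarily close to $\kappa_+$, this proves the first assertion. It also proves the second if $\kappa_-\ge1/2$ or $\kappa_+=0$.

In the remaining case, assume (A4), choose a regular $\nu'\le0$, and put $a'=c|\nu'|$. Use (10) and both estimates of Proposition 3. The left side of (9) is at most
$$CT^{\varepsilon/8}\sum_{t\le T}\frac1t\min\{t^{a'},(T/t)^a\}\le CT^{aa'/(a+a')+\varepsilon/4}.$$
Taking $(a,a')$ close to $(\kappa_+,\kappa_-)$ proves (9) with the exponent (4). ∎

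### B.7 The Proof of Theorem 2

Put $\kappa=\min\{\kappa_-,1/2\}$, so that $\vartheta=\kappa\kappa_+/(\kappa+\kappa_+)$. Fix
$$0<\zeta<\min\Big\{\kappa_+,\ \frac{\kappa}{\kappa+\kappa_+},\ \frac{\varepsilon}{1+\kappa_+}\Big\}.$$

**The objective:** Choose even $C^\infty$ functions $U,V_1,V_2$, each with derivative $1$ at large positive arguments, such that:

- $U(s)=-\zeta s^2/2$ for $|s|\le3$;
- $V_1(x)=\kappa_-x^2/2$ and $V_2(x)=-\kappa_+x^2/2$ for $|x|\le1$;
- $V_1'>0$ and $V_2'\le V_1'$ on $(0,\infty)$;
- each of $U$ and $V_2$ has exactly one positive critical point, with second derivative in $(0,\kappa_-]$.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\theta=(s,x)$, set
$$J(s,x)=U(s)+(1-\chi(s))V_1(x)+\chi(s)V_2(x).$$
The difference $V_2-V_1$ is nonpositive, and it is constant for large $|x|$. Hence all derivatives of $J$ of positive order are bounded, and $\langle\nabla J(\theta),\theta\rangle\ge|\theta|-C$.

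On $1\le s\le2$ we have $\partial_sJ\le-\zeta$, and outside this strip $J$ is separable. So $J$ has finitely many critical points. They are nondegenerate, with Hessian eigenvalues in $[-\kappa_+,\kappa_-]$. Proposition 2 gives $\nu_\pm\le\kappa_\pm$.

The line $x=0$ contains a trajectory from the origin to the positive minimum of $U$. Along it, $H$ is diagonal, and $H_{xx}$ equals $\kappa_-$ near $-\infty$ and $-\kappa_+$ near $+\infty$. The $x$-component of (2) thus has a bounded nonzero solution for every $\nu\in[-\kappa_-,\kappa_+]$. Hence $\nu_\pm=\kappa_\pm$.

**The losses:** Let $\Lambda=\{-1,1\}$, let $q$ be uniform, and let $p$ and $p_0$ be the point masses at $1$ and $-1$. For a small $\sigma>0$, put
$$L(\lambda,\theta)=\tfrac12\big(\lambda J(\theta)-\sigma x\big).$$
Then $w=2\lambda$ and $f=J-\sigma\lambda x$. Take $a_t=1/(t+t_*)$, with $t_*\ge0$ so large that $a_t\sup\|\nabla^2J\|\le1/2$. Take $\Theta=(0,1)\times(-\sigma/\kappa_-,\sigma/\kappa_-)$. Assumptions (A1), (A2) and (A4) hold, and Proposition 1 gives (A3).

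**Monotonicity:** Allow arbitrary inputs $\lambda_t\in[-1,1]$ in the recursion for $f=J-\sigma\lambda x$. The iterates pass through three phases.

1. While $s\le1$, we have $s_t=(1+\zeta a_t)s_{t-1}$ and $x_t=(1-\kappa_-a_t)x_{t-1}+\sigma a_t\lambda_t$. In particular, $|x_t|\le\sigma/\kappa_-$.
2. While $1<s\le2$, each step increases $s$ by at least $\zeta a_t$. The total step-size in this phase is at most $1/\zeta+1$. Gronwall's inequality gives $|x_t|\le C\sigma<1$, with $C$ independent of $\sigma$.
3. The region $s>2$ is never left, because $s\mapsto s-a_tU'(s)$ is increasing and maps $2$ above $2$.

The Jacobian $I-a_t\nabla^2J$ of a step has positive diagonal entries. Its off-diagonal entries vanish in phases 1 and 3, and are $O(\sigma a_t)$ in phase 2. A product of consecutive Jacobians in phase 2 therefore differs by $O(\sigma)$ from the product of their diagonal parts. The $(x,x)$ entry of the latter product is bounded below by a positive constant.

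Fix $\sigma$ so small that the same is true of the former product. Since $\partial\theta_t/\partial\lambda_t=(0,\sigma a_t)$, we obtain $\partial x_T/\partial\lambda_t\ge0$ for all inputs and all $t\le T$. Moreover,
$$-T\Delta_T=\sigma\sum_{t\le T}\mathbb E[\lambda_tx_T]=\sigma\sum_{t\le T}\widetilde{\mathbb E}_t\frac{\partial x_T}{\partial\lambda_t},\tag{12}$$
where under $\widetilde{\mathbb E}_t$ the input $\lambda_t$ is uniform on $[-1,1]$ and the other inputs remain independent signs.

**The lower bound:** Let $m=\lceil T^{\kappa_+/(\kappa+\kappa_+)+\zeta}\rceil$, which is $o(T)$. The number $n$ of steps in phase 1 depends only on $s_0$. Since $\prod_{t\le m}(1+\zeta a_t)$ is asymptotic to a positive multiple of $m^\zeta$, we have $m<n\le2m$ for all $s_0$ in an interval of length at least $m^{-\zeta}/C$. Fix an initial point in $\Theta$ with such an $s_0$.

For any independent centered inputs in $[-1,1]$, the recursion in phase 1 gives
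$$\mathbb Ex_n^2\le Cn^{-2\kappa_-}+C\sum_{t\le n}t^{-2}(t/n)^{2\kappa_-}\le Cm^{-2\kappa}\log m.$$
As long as $|x|\le1$, a step multiplies $x$ by a predictable factor in $(0,1+\kappa_+a_t]$ and adds $\sigma a_t\lambda_t$. Put $\Gamma_u=\prod_{n<i\le u}(1+\kappa_+a_i)$, and stop $x_u/\Gamma_u$ when $|x_u|$ first exceeds $1$. Each step increases the second moment of the stopped process by at most $\sigma^2a_u^2$. By Markov's inequality,
$$\mathbb P\Big(\max_{n\le u\le T}|x_u|>1\Big)\le\Gamma_T^2\Big(\mathbb Ex_n^2+\frac{\sigma^2}n\Big)\le C(T/m)^{2\kappa_+}m^{-2\kappa}\log m,$$
and the right side tends to zero by the choice of $m$.

Phase 2 ends by step $Cm$. On the event that $|x_u|\le1$ throughout, each later step multiplies the $x$-derivative by $1+\kappa_+a_u$. On this event,
$$\frac{\partial x_T}{\partial\lambda_t}\ge\frac{(T/m)^{\kappa_+}}{Cm}\qquad(n/2<t\le n).$$
All derivatives in (12) are nonnegative. For large $T$, we conclude that
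$$T|\Delta_T|\ge C^{-1}(T/m)^{\kappa_+}\ge C^{-1}T^{\vartheta-\zeta\kappa_+}.$$
Integrating over the chosen initial points gives
$$\int_\Theta|\Delta_T|\,d\theta_0\ge C^{-1}T^{-1+\vartheta-\zeta(1+\kappa_+)},$$
which exceeds $T^{-1+\vartheta-\varepsilon}$ for large $T$. ∎
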